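\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\mathsf{H}^2}
\newcommand{\tz}{\tilde z}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}

\title{The Cost of Training a Linear Classifier with Priced Features and Labels: Near-Tight Bounds for Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every feature value and every label must be bought, the natural measure of a learning algorithm is its total bill. We determine the least possible bill, up to logarithmic factors, for homogeneous linear classifiers on centered Gaussian features. Prices and correlations are arbitrary, the covariance is unknown, and labels are noiseless or carry probit noise no larger than the signal. The answer is an explicit formula built from the \emph{Pareto front} between the price of a feature set and the uncertainty it leaves in the classification score. One algorithm attains the formula for all centered log-concave distributions, plus the price of $O(r)$ complete rows, where $r\ge3$ is the rank. At full rank this extra term is absorbed. For small target error, a matching local minimax lower bound holds around every such Gaussian model, against all adaptive learners with a polynomial-size pool. With noiseless labels, the formula says that training to error $\eps$ costs as much as $r/\eps$ optimal test-time predictions plus $r$ labeled instances observed on a spanning set of features. The bounds concern acquisition cost. The algorithm solves subset selection problems that are NP-hard in general.
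\end{abstract}

\section{Introduction}

A training set is often paid for one cell at a time. A hospital that builds a diagnostic rule pays for each test on each patient, and again for each confirmed diagnosis. Prices differ by orders of magnitude. Cheap tests partly predict expensive ones, and a few cheap tests may already show that a patient is too clear a case to teach the classifier anything.

Huang, Xu, Xie, Sugiyama, Niu and Chen~\cite{HXX18} asked how to train a classifier at the least acquisition cost in this situation. They combine label-guided matrix completion with active queries, and treat unequal prices as a bi-objective problem in informativeness and cost. Their theorem bounds the reconstruction error under random observations. It does not say how much must be spent, and they leave the joint acquisition of features and labels for future work.

In this paper we answer the question, with both features and labels priced, for linear classifiers on Gaussian data. A bi-objective curve turns out to determine the answer. Let $B(\delta)$ be the price of the cheapest set of features from which the normalized classification score can be linearly predicted with root mean square error $\delta$. For noiseless labels and a full-rank covariance in dimension $d$, the cost of reaching error $\eps$ is, up to logarithmic factors,
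\begin{equation}\label{eq:intro}
\frac d\eps\int_0^1B(\delta)\,d\delta\;+\;d\cdot(\text{price of one complete labeled instance}).
\end{equation}
The familiar sample size $d/\eps$ is thus multiplied by the area under the Pareto front. This area can be far smaller than the price of a row, even when the classifier is dense and no feature can be recovered from the others.

Definition~\ref{def:lambda} extends (\ref{eq:intro}) to a quantity $\Lambda$ for any rank $r\ge3$ and for probit label noise. We prove three results.
\begin{itemize}
\item A learner that knows only the prices and $\eps$ pays $\tO(\Lambda)$ plus the price of $O(r)$ complete rows, for every centered log-concave distribution (Theorem~\ref{thm:upper}).
\item For every Gaussian model with noise level at most one, every price list and small $\eps$, any learner with a polynomial-size pool must pay $\widetilde\Omega(\Lambda)$ on some nearby model (Theorem~\ref{thm:lower}). Nearby models have the same covariance up to a factor two and the same classifier up to $\tO(\eps)$.
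\item For noiseless Gaussian models, the area can be replaced by the optimal expected cost of classifying one instance when the model is known (Corollary~\ref{cor:pred}). This ties training-time acquisition to test-time acquisition.
\end{itemize}

The main difficulty is the lower bound. A learner may read a different cheap subset on each instance, choose that subset after seeing the label, and combine the pieces through estimated correlations. We show that a single change of the covariance is hard to detect from \emph{all} cheap subsets, with detectability proportional to price. If no such change existed, a random union of cheap subsets would beat the Pareto front.

Section 2 discusses earlier work. Section 3 gives the algorithm and proves both bounds. Section 4 draws consequences, and Section 5 concludes.

\section{Related Work}

Acquisition of feature values for training has mostly been approached through utility scores, such as expected improvement per unit cost~\cite{MSPM05} or the variation of a completed entry~\cite{HXX18}. Adaptive matrix completion has guarantees~\cite{KS13}, but its goal is to recover the matrix, and it needs low rank.

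Learning from few attributes per example has worst-case upper and lower bounds~\cite{CSS11,HK12,BHK16}, as well as upper bounds that depend on second moments~\cite{KS15}. Hazan, Koren and Srebro~\cite{HKS11} bound the total number of feature accesses for large-margin classification. Zolghadr et al.~\cite{ZBG13} study regret with costly features and labels. Recent work attaches prices to whole training examples~\cite{MGK26} or to the quality of noisy features~\cite{KJY26}. In statistics, optimal two-phase designs~\cite{TZL20} and multilevel linear estimators~\cite{SU20} optimize a variance within a specified family of designs. We know of no earlier matching bounds on the training cost for each covariance, classifier and price list, against unrestricted adaptive acquisition.

With complete rows, the sample size for noiseless halfspaces under log-concave distributions is $\Theta(d/\eps)$~\cite{Long95,BL13}. Hsu and Mazumdar~\cite{HM24} determine its dependence on the noise level for logistic labels and Gaussian features. Margin-based active learning~\cite{BBZ07,BL13} saves labels but treats features as free. Prediction under a test-time budget is a separate line of work; see~\cite{NS17}.

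Our algorithm combines known ideas: localization to a band~\cite{BBZ07,BL13} with rescaling~\cite{DKS18}, early rejection from partial scores as in the Attentive Perceptron~\cite{PY10}, coordinate sampling~\cite{CSS11,HK12}, and randomized multilevel Monte Carlo~\cite{Giles08,RG15}. Lemma~\ref{lem:convex} compares a smooth loss with the perceptron loss, as in~\cite{KvG23,HM24}. The rounding in Lemma~\ref{lem:dual} is a version of Maurey's empirical method~\cite{Pisier81}.

\section{The Proposed Approach}

A \emph{model} consists of a centered log-concave distribution of $x\in\R^d$ with covariance $\Sigma$ of rank $r\ge3$, a vector $w$ with $\|w\|_\Sigma^2:=w^\top\Sigma w=1$, and a noise level $\eta\in[0,2]$. The label is
\[
y=\sign(w\cdot x+\eta\zeta),\qquad \zeta\sim N(0,1)\text{ independent of }x.
\]
The learner has a pool of independent instances, initially hidden. It may buy feature $j$ of any instance at price $C_j\ge0$, and any label at price $C_0\ge0$. Purchases may be made in any adaptive order, and instances may be revisited. We write $C(S)=\sum_{j\in S}C_j$ for $S\subseteq[d]$.

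An output $\hat w$ is \emph{$\eps$-accurate} if its angle with $w$ in the $\Sigma$-inner product is at most $\eps\le1/2$. The probability that the two classifiers disagree is this angle divided by $\pi$ for Gaussian features, and is within constant factors of the angle for log-concave features.

The residual of a feature set and the Pareto front are
\[
\sigma(S)=\min_{\operatorname{supp}a\subseteq S}\|w-a\|_\Sigma,
\qquad B(\delta)=\min\{C(S):\sigma(S)\le\delta\}.
\]
Scan the features by increasing price, keeping each one that is not a linear function of those already kept. This gives a cheapest spanning set $J=\{j_1,\dots,j_r\}$ with $C_{j_1}\le\dots\le C_{j_r}$. Note that $B\le C(J)$ and that $B(\delta)=0$ for $\delta\ge1$.

The letters $c$ and $K$ denote positive absolute constants that may change between occurrences. The standard normal distribution function is $\Phi$. In the algorithm and its analysis, $L=\log(2r/\eps)$, and $\tO$ hides powers of $L$.

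\subsection{Completing the score}\label{sec:complete}

The learner first buys complete rows until one depends linearly on the earlier ones. Almost surely this reveals $r$. It then buys $Kr$ more rows. By the covariance estimation theorem for log-concave distributions~\cite{ALPT10}, their second moment matrix satisfies
\begin{equation}\label{eq:warm}
\tfrac12\widehat\Sigma\preceq\Sigma\preceq2\widehat\Sigma
\end{equation}
with probability at least $0.99$. This estimate is never refined.

The learner now knows $J$. Gram--Schmidt orthonormalization of $x_{j_1},\dots,x_{j_r}$ with respect to $\widehat\Sigma$ gives $z\in\R^r$ with covariance between $I/2$ and $2I$. The coordinate $z_k$ is a known function of $x_{j_1},\dots,x_{j_k}$, and each feature is $x_j=a_j\cdot z$ for a known $a_j$. Moreover $y=\sign(\theta\cdot z+\eta'\zeta)$, where $\|\theta\|=1$ and $\eta/\sqrt2\le\eta'\le\sqrt2\eta$. With $V_S=\operatorname{span}\{a_j:j\in S\}$, we have $\dist(\theta,V_S)\le2\sigma(S)$.

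We complete only scores, and only to the precision needed. For $f\in\R^r$, let $S(f,\delta)$ be a cheapest set with $\dist(f,V_S)\le\delta$, and let $f_\delta$ be the projection of $f$ onto its span. Buying $S(f,\delta)$ reveals $f_\delta\cdot z$ and costs at most $C(J)$. The triangle inequality gives
\begin{equation}\label{eq:price}
C(S(f,\delta))\le B\Big(\frac{\delta}{4t_0}\Big)
\quad\text{if }\|f-t\theta\|\le\delta/2\text{ for some }|t|\le t_0 .
\end{equation}

\subsection{Active feature acquisition}

The algorithm works in stages of width $b=4,2,1,\dots$. A stage starts with a unit vector $\hat\theta$ and the invariant
\begin{equation}\label{eq:inv}
\|\hat\theta-\theta\|\le b,\qquad\eta'\le b.
\end{equation}

\subsubsection{Margin-based selection}
If $b>1/8$, every instance is accepted and we put $T=I$. Otherwise let
\[
h=\hat\theta_{2b}/\|\hat\theta_{2b}\|,\qquad T=I+(1/b-1)hh^\top .
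\]
A fresh instance is screened as follows. For $\delta=1/4,1/8,\dots,2b$, buy $S(\hat\theta,\delta)$ and discard the instance if $|\hat\theta_\delta\cdot z|>K_1L\delta$, where $K_1$ is a large constant. A surviving instance is accepted if it lies in the \emph{band} $|h\cdot z|\le b$.

Put $\tz=Tz$ and $\vartheta=T^{-1}\theta$, so that $\theta\cdot z=\vartheta\cdot\tz$. Let $\Psi(t)=\E|t+\zeta|$ and $\mu=\Psi'=2\Phi-1$. For a large constant $R$, the stage seeks the minimizer $q^\circ$ of
\[
F(q)=\E_b\big[\Psi(q\cdot\tz)-y\,q\cdot\tz\big]\qquad\text{over }\|q\|\le R.
\]
Here $\E_b$ is expectation conditional on the band, with no conditioning if $b>1/8$.

\subsubsection{Cost-aware gradients}
The routine $\textsc{Fit}(\alpha)$ runs projected gradient descent on $F$ from $q=0$. It maintains a bound $\rho$ on $\|q-q^\circ\|$. This bound starts at $R$ and shrinks by a constant factor per step until $\rho\le\alpha$.

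The gradient is $\E_b[(\mu(f\cdot z)-y)\tz]$, where $f=Tq$. We estimate its two factors separately. Let $\delta$ range over $1,1/2,\dots,\delta_0$, where $\delta_0$ is a small constant times $\rho$, rounded to a power of two. Put
\[
\Delta_1=\mu(f_1\cdot z)-y,\qquad
\Delta_\delta=\mu(f_\delta\cdot z)-\mu(f_{2\delta}\cdot z)\ \ (\delta<1),\qquad
p_k=\frac{r-k+1}{r}.
\]
For an accepted instance, draw independent uniform $\xi,\xi'\in[0,1]$. Buy the label and just the features needed to evaluate
\begin{equation}\label{eq:grad}
G=\Big(\sum_\delta\frac{\mathbf1[\xi\le\delta^2]}{\delta^2}\Delta_\delta\Big)
\Big((T-I)z+\sum_{k=1}^r\frac{\mathbf1[\xi'\le p_k]}{p_k}z_k\mathbf e_k\Big).
\end{equation}
The vector $(T-I)z$ is already known from screening. Each step averages $G$ over $KL^4r/\rho^2$ fresh accepted instances.

\begin{algorithm}[ht]
\caption{Acquisition along the Pareto front}\label{alg}
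\begin{algorithmic}[1]
\STATE Compute $\widehat\Sigma$, $J$ and the coordinates $z$. Set $b=4$ and choose any unit $\hat\theta$.
\WHILE{$b>\eps/10$}
\STATE Form $T$ from $\hat\theta$ and $b$, and set $q=\textsc{Fit}(1)$.
\STATE If $\|q\|<R/2$, set $q=\textsc{Fit}(\eps/(100b))$ and return $z\mapsto\sign(Tq\cdot z)$.
\STATE Set $\hat\theta=Tq/\|Tq\|$ and $b=b/2$.
\ENDWHILE
\STATE Return $z\mapsto\sign(\hat\theta\cdot z)$.
\end{algorithmic}
\end{algorithm}

Finding $S(f,\delta)$ is NP-hard in general~\cite{Nat95}. All other steps take polynomially many real arithmetic operations. A solver that finds these sets within some factor of the optimal price increases the cost bound below by at most that factor.

\subsection{Theoretical analysis}

\begin{definition}\label{def:lambda}
Let $\bar\eta=\max(\eta,\eps)$, $M=\sum_kp_kC_{j_k}$ and $A(b)=\int_0^1\min(\delta,b)B(\delta)\,d\delta$. The \emph{acquisition complexity} of a model is
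\[
\Lambda=rC(J)+\frac r{\eps^2}\Big(\bar\eta^2(C_0+M)+A(\bar\eta)\Big).
\]
\end{definition}

\begin{thm}\label{thm:upper}
For every model and all prices, with probability at least $3/4$, Algorithm~\ref{alg} is $\eps$-accurate and pays at most
\[
\tO(\Lambda)+KrC([d]).
\]
On the same event it uses $\tO(r\bar\eta/\eps^2)$ instances and $\tO(r\bar\eta^2/\eps^2)$ labels. The term $KrC([d])$ can be dropped if $r=d$, or if a matrix satisfying (\ref{eq:warm}) is given.
\end{thm}

\begin{thm}\label{thm:lower}
There are constants $c,K$ with the following property. Fix any prices and any Gaussian model $(\Sigma,w,\eta)$ with $r\ge3$ and $\eta\le1$. Let $n\ge\max(d,1/\eps)$ and $\eps\le c/\log^2n$. Call a Gaussian model $(\Sigma_1,w_1,\eta_1)$ a \emph{neighbor} if
\[
\tfrac12\Sigma\preceq\Sigma_1\preceq2\Sigma,\qquad
\angle_\Sigma(w_1,w)\le K\eps\log^2n,\qquad \eta/2\le\eta_1\le2\eta .
\]
Suppose that on every neighbor, with probability at least $3/4$, a learner with a pool of $n$ instances is $\eps$-accurate and pays at most $Q$. Then
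\[
Q\ge c\,\Lambda/\log^7n.
\]
\end{thm}

The two theorems match on the whole neighborhood. Neighbors have the same $J$ and $M$. Their fronts are at most $B(c\delta)$ for $\delta\ge K\eps\log^2n$, and at most $C(J)$ for smaller $\delta$. Their complexities are therefore at most $K\Lambda\log^4n$, and $\widehat\Sigma=\Sigma$ satisfies (\ref{eq:warm}) for all of them. So when $n$ is a sufficiently large fixed power of $d/\eps$, the minimax cost over the neighbors is $\widetilde\Theta(\Lambda)$. At full rank, Algorithm~\ref{alg} attains it without knowing the neighborhood.

\subsection{Proof of the upper bound}

We use standard facts from~\cite{LV07,KLT09}, collected in~\cite{BL13}. Linear forms of $z$ have exponential tails. The orthogonal projection of $z$ onto a subspace of dimension at most three has a density between $c\mathbf1[\|t\|\le c]$ and $Ke^{-c\|t\|}$. In particular, the band has probability between $cb$ and $Kb$. Since $B$ is nonincreasing, we also have
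\begin{equation}\label{eq:area}
\delta\min(\delta,b)B(\delta)\le2A(b)\qquad(\delta>0).
\end{equation}
The next three lemmas assume (\ref{eq:warm}) and (\ref{eq:inv}).

\begin{lemma}\label{lem:geom}
(a) We have $b/4\le\|\vartheta\|\le4b$. For every $e\in\R^r$ we can write $Te=t\theta+e'$ with $|t|\le\|e\|/b$ and $\|e'\|\le7\|e\|$.

(b) Both $\E_b(e\cdot\tz)^4$ and $\E_b(e\cdot z)^4$ are at most $K\|e\|^4$. Under $\E_b$, every two-dimensional projection of $\tz$ has density at least $c$ on the disc of radius $c$ about the origin.
\end{lemma}
\begin{proof}
The case $b>1/8$ is immediate. Otherwise $\|\hat\theta_{2b}-\theta\|\le3b$. Hence the component of $\theta$ orthogonal to $h$ has length at most $3b$, and $h\cdot\theta\ge0.9$ and $\|h-\theta\|\le6b$. This bounds $\|\vartheta\|$. For the rest of (a), take $t=(1/b-1)h\cdot e$ and $e'=e+t(h-\theta)$.

For (b), take a three-dimensional subspace containing $h$ and the given vector or plane, with first axis $h$. If $z$ has projected density $p$, then $\tz$ has conditional projected density
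$b\,p(bt_1,t_2,t_3)\mathbf1[|t_1|\le1]/\Pr(\text{band})$.
The claims for $\tz$ follow from the bounds on $p$. The claim for $z$ follows from $\|T^{-1}\|\le1$.
\end{proof}

\begin{lemma}\label{lem:convex}
On $\|q\|\le R$ we have $c_RI\preceq\nabla^2F\preceq KI$, where $c_R>0$ depends only on $R$. If $\|\vartheta\|\le R\eta'$, then $q^\circ=\vartheta/\eta'$. Otherwise $\|q^\circ\|=R$ and $\angle(q^\circ,\vartheta)\le K/\sqrt R$. The constant $K$ does not depend on $R$.
\end{lemma}
\begin{proof}
We have $e^\top\nabla^2F(q)e=\E_b[\mu'(q\cdot\tz)(e\cdot\tz)^2]$. Apply Lemma~\ref{lem:geom}(b) to a plane containing $q$ and $e$ to get the Hessian bounds.

If $\eta'>0$, then $\E[y\mid z]=\mu(\vartheta\cdot\tz/\eta')$, so $\vartheta/\eta'$ is the only stationary point of the strictly convex function $F$. If $\eta'=0$, then $\nabla F\cdot\vartheta<0$ everywhere. This proves everything except the angle bound.

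Let $\|\vartheta\|>R\eta'$. Given $z$, the label agrees with $\sign(\vartheta\cdot\tz)$ with probability at least $1/2$. Since $\Psi(t)\ge|t|$,
\[
F(q)\ge\E_b\big[|q\cdot\tz|\,\mathbf1[(q\cdot\tz)(\vartheta\cdot\tz)<0]\big]\ge c\|q\|\,\angle(q,\vartheta)^2 ,
\]
where the last step integrates over a wedge of the disc in Lemma~\ref{lem:geom}(b). Since $\Psi(t)\le|t|+1$, we also have $F(R\vartheta/\|\vartheta\|)\le1+2\sup_{s>0}s\Phi(-s)\le2$. Thus $cR\,\angle(q^\circ,\vartheta)^2\le2$.
\end{proof}

We now fix $R$ and check correctness, assuming that each call $\textsc{Fit}(\alpha)$ returns $q$ within $\alpha$ of $q^\circ$. The invariant holds at $b=4$.

Suppose $\|q\|\ge R/2$. Then $\|q^\circ\|\ge R/3$, so $\eta'\le12b/R$ and $\angle(q,\vartheta)\le K/\sqrt R$. Thus $q$ is a positive multiple of $\vartheta+e$ with $\|e\|\le Kb/\sqrt R$. By Lemma~\ref{lem:geom}(a), $Tq/\|Tq\|$ is within $Kb/\sqrt R$ of $\theta$. For large $R$ this gives (\ref{eq:inv}) at width $b/2$. From now on constants may depend on $R$.

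Suppose instead $\|q\|<R/2$. Then $q^\circ=\vartheta/\eta'$ and $\eta'\le b\le4R\eta'$. The final call gives $\eta'q=\vartheta+e$ with $\|e\|\le\eps/100\le b/10$. By Lemma~\ref{lem:geom}(a), a positive multiple of $Tq$ is within $\eps/10$ of $\theta$. Both exits of the algorithm are therefore $\eps$-accurate.

For the cost, we first analyze an idealized algorithm in which a band instance that is wrongly discarded has its screening completed free of charge. Accepted instances then have exactly the band distribution.

\begin{lemma}\label{lem:fit}
In the idealized algorithm, with probability at least $0.99$, all gradient steps keep $\|q-q^\circ\|\le\rho$. Up to the first failure, a call $\textsc{Fit}(\alpha)$ uses $\tO(r/\alpha^2)$ accepted instances and has expected cost
\[
\tO\Big(\frac r{\alpha^2}\Big(C_0+M+\frac{A(b)}{b^2}\Big)+rC(J)\Big).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:convex}, an exact projected gradient step of small constant size contracts the distance to $q^\circ$ by a constant factor. It therefore suffices to estimate the gradient within $c\rho$. The whole algorithm makes $O(L)$ steps.

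The sum in (\ref{eq:grad}) telescopes in expectation, giving $\E G=\E_b[(\mu(f_{\delta_0}\cdot z)-y)\tz]$. Since $\mu$ is Lipschitz, the bias is at most $K\delta_0$. We have $\|(T-I)z\|\le1$ and $\E_b\Delta_\delta^4\le K\delta^4$. By Cauchy--Schwarz,
\[
\E\|G\|^2\le KL\sum_\delta\delta^{-2}\,\E_b\Big[\Delta_\delta^2\Big(1+\sum_kz_k^2/p_k\Big)\Big]\le KL^3r.
\]
Chebyshev's inequality and a union bound over the steps prove the first claim.

It remains to bound the expected cost per accepted instance. The label costs $C_0$. The second factor in (\ref{eq:grad}) needs a prefix of $J$, of expected price $M$.

Screening reaches level $\delta$ with probability at most $KL\delta$. By (\ref{eq:price}) it then pays at most $B(\delta/4)$. By (\ref{eq:area}), its cost per accepted instance is at most $KLb^{-1}\sum_\delta\delta B(\delta/4)\le KL^2A(b)/b^2$.

For the first factor in (\ref{eq:grad}), we claim that $f=t\theta+e'$ with $|t|\le K/b$ and $\|e'\|\le K\rho$. If $\rho\ge1$, apply Lemma~\ref{lem:geom}(a) to $q$. If $\rho<1$, we are in the final call, where $Tq^\circ=\theta/\eta'$ and $1/\eta'\le4R/b$. Apply the lemma to $q-q^\circ$ in that case. By (\ref{eq:price}) and (\ref{eq:area}), each level $\delta\ge2K\rho$ has expected cost at most $K\delta^2B(c\delta b)\le KA(b)/b^2$. The remaining levels together cost at most $K\rho^2C(J)$. Multiplying by the batch size proves the lemma.
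\end{proof}

Every stage has $b\ge c\bar\eta$, and every call has $\alpha^{-2}\le K\bar\eta^2/\eps^2$. Since $A$ is nondecreasing and $A(b)/b$ is nonincreasing, $A(b)/b^2\le KA(\bar\eta)/\bar\eta^2$. Up to the first failure, the calls therefore cost $\tO(\Lambda)$ in expectation. They use $\tO(r\bar\eta^2/\eps^2)$ labels and, in expectation, $\tO(r\bar\eta/\eps^2)$ instances.

A wrong discard requires $|(\hat\theta_\delta-\hat\theta_{2b})\cdot z|>(K_1L-1)\delta$ for some $\delta$, while $\|\hat\theta_\delta-\hat\theta_{2b}\|\le2\delta$. This has probability at most $KLe^{-cK_1L}$ per instance. For large $K_1$, the probability of a wrong discard before the first failure is at most $0.01$. Markov's inequality for the cost and for the number of instances completes the proof of Theorem~\ref{thm:upper}.\qed

\subsection{Proof of the lower bound}

From now on $L=\log n$. Whiten with the true covariance, so that $x_j=a_j\cdot z$, $z\sim N(0,I_r)$ and $w\cdot x=\theta\cdot z$ with $\|\theta\|=1$. Let $\Pi_S$ and $\Pi_U$ be the projections onto $V_S$ and onto a subspace $U$, and let $\Pi_\perp=I-\theta\theta^\top$. Then $\sigma(S)=\|(I-\Pi_S)\theta\|$. Set
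\[
\rho=K_2\eps,\qquad\delta_*=K_3L^2\rho,
\]
where $K_2$ and then $K_3$ are large constants. The assumption on $\eps$ makes $\delta_*\le1/10$ and $n$ large. We stop the learner before its spending exceeds $Q$.

A \emph{policy} $\pi$ is a randomized adaptive procedure that acts on one instance. If $(z,y)$ has law $P$, then $P^\pi$ is the law of the transcript, including the random seed. Write $\He(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. In a likelihood ratio of transcripts the selection rule cancels, leaving the ratio of the marginal densities of the coordinates observed. Features that are linear functions of earlier purchases on the same instance are omitted from these densities.

\subsubsection{Reduction to one instance}

\begin{lemma}\label{lem:fano}
Let $U$ have dimension $m\ge1$ and satisfy $\|\Pi_U\theta\|\le1/2$. Let $\mathcal U$ contain at least half the volume of the ball of radius $\rho$ in $U$, and lie in that ball. For $u\in\mathcal U$, let $P_u$ be a neighbor with classifier $\sign((\theta+u)\cdot z)$, whose covariance in the coordinates $z$ differs from $I$ by a matrix of rank at most two and norm at most $1/2$. Let $P_0$ be a law with $z\sim N(0,I)$. If
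\[
\He(P_u^\pi,P_0^\pi)\le\kappa\,\E_u[\cost(\pi)]+Kn^{-4}
\]
for all $u\in\mathcal U$ and all policies $\pi$, then $Q\ge cm/(\kappa L)$.
\end{lemma}
\begin{proof}
The density ratio of $z$ under $P_u$ and $P_0$ is at most $2e^{\|z'\|^2/2}$, where $z'$ is a projection of $z$ onto a plane. So it is at most $n^K$ outside an event of $P_u$-probability $n^{-4}$. Let $P_u'$ be $P_u$ conditioned on avoiding this event. Let $P_*$ be $P_0$ with the label flipped with probability $n^{-4}$. Then $dP_u'/dP_*\le n^{K+4}$, and the same bound holds for transcripts.

If $dP/dP'\le V$, then $\mathrm{KL}(P\|P')\le(2+\log V)\He(P,P')$~\cite{YB98}. With the triangle inequality for Hellinger distance, this gives, for every policy that spends at most $Q$,
\[
\mathrm{KL}(P_u'^{\,\pi}\|P_*^\pi)\le KL\big(\kappa\,\E_{P_u'}[\cost(\pi)]+(1+\kappa Q)n^{-4}\big).
\]
The log-likelihood ratio of the learner's whole transcript is a sum over instances. Its $i$-th term is the log-likelihood ratio for the policy that runs the learner and simulates all instances except the $i$-th from $P_u'$. The expected costs of these $n$ policies sum to at most $Q$. The whole transcript therefore has divergence at most $KL(\kappa Q+n^{-3})$.

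Draw $u$ uniformly from $\mathcal U$. The line through $\theta+u$ makes an angle of at least $\pi/4$ with $U$. Hence the $u$ for which a given output is accurate form a set of diameter at most $K\eps$. For large $K_2$, this set has probability at most $2(K/K_2)^m\le e^{-4m}$. Under $P_u'$ the learner succeeds with probability at least $0.7$. Fano's inequality gives $2.8m\le\log2+KL(\kappa Q+n^{-3})$.
\end{proof}

We need four further inequalities. For $a\in\R$ and $h\ge0$, put $\Phi_\pm=\Phi(a\pm h)$. Then
\begin{align}
\Phi_+-\Phi_-&\le Kh\sqrt L\,\Phi_-+n^{-4}\qquad\text{if }h\le L^{-1/2},\label{eq:g1}\\
\big(\sqrt{\Phi_+}-\sqrt{\Phi_-}\big)^2&\le K\min(1,h\sqrt L)(\Phi_+-\Phi_-)+n^{-4}.\label{eq:g2}
\end{align}
For (\ref{eq:g1}), either $a+h\le-3\sqrt L$ and $\Phi_+\le n^{-4}$, or $(\log\Phi)'\le K\sqrt L$ on $[a-h,a+h]$. For (\ref{eq:g2}), bound the left side by $(\Phi_+-\Phi_-)^2/\Phi_+$ and use (\ref{eq:g1}).

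Next, let $o_k$ be standard normal given the past, and let $\nu_k$ be predictable with $\|\nu\|^2\le V$ for a fixed $V>0$. The method of mixtures~\cite{PKL04} gives
\begin{equation}\label{eq:sn}
\E\exp\Big(\frac{(\nu\cdot o)^2}{2(\|\nu\|^2+Vn^{-4})}\Big)\le2n^2 .
\end{equation}
To see this, integrate $\E\exp(t\,\nu\cdot o-t^2\|\nu\|^2/2)=1$ over $t\sim N(0,n^4/V)$.

Finally, $p'\le2p+2(\sqrt p-\sqrt{p'})^2$ for all $p,p'\ge0$. So any function $\varphi\in[0,1]$ of a transcript satisfies
\begin{equation}\label{eq:swap}
\E_0\varphi\le2\E_u\varphi+2\He(P_u^\pi,P_0^\pi).
\end{equation}

\subsubsection{The Pareto front is unavoidable}

The next lemma finds a direction that moves the score but is nearly invisible to every cheap set of features.

\begin{lemma}\label{lem:dual}
Let $\delta>0$ and $B=B(\delta)>0$. There is $v\in\R^r$ with $v\cdot\theta=1$ and $\|v\|\le8/\delta$ such that
\[
|a\cdot v|\le\frac8\delta\sqrt{\frac{C(S)}B}\,\|\Pi_\perp a\|
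\qquad\text{whenever }C(S)<B\text{ and }a\in V_S .
\]
\end{lemma}
\begin{proof}
Let $S$ range over the sets with $C(S)<B$. They all have $\sigma(S)>\delta$. The inverse of $\Pi_S\Pi_\perp\Pi_S$ on $V_S$ is
\[
F_S=\Pi_S+\Pi_S\theta\theta^\top\Pi_S/\sigma(S)^2 ,
\]
so $(a\cdot v)^2\le(v^\top F_Sv)\|\Pi_\perp a\|^2$ for $a\in V_S$. By compactness, it suffices to show for each $\iota>0$ that
\[
\min_{v\cdot\theta=1}\max_S\Big(\|v\|^2+\frac B{C(S)+\iota}\,v^\top F_Sv\Big)\le\frac{64}{\delta^2}.
\]
By the minimax theorem, the left side equals $1/\phi$, where $\phi=\theta^\top(I+\sum_S\lambda_SF_S)^{-1}\theta$ for some $\lambda_S\ge0$ with $\sum_S\lambda_S(C(S)+\iota)=B$. Suppose that $\phi<\delta^2/64$. The vector $p=(I+\sum_S\lambda_SF_S)^{-1}\theta$ satisfies
\[
\theta=p+\sum_S\lambda_SF_Sp,\qquad\phi=\|p\|^2+\sum_S\lambda_S\,p^\top F_Sp .
\]
Write $F_Sp=t_S\theta+e_S$, where $t_S=p\cdot\Pi_S\theta/\sigma(S)^2$ and $e_S=\Pi_Sp-t_S(I-\Pi_S)\theta$. Then $\|e_S\|^2=p^\top F_Sp\ge\delta^2t_S^2$.

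Draw independent Poisson variables $N_S$ with means $\lambda_S/4$. Let $S^*$ be the union of the sets with $N_S\ge1$, so that $\E C(S^*)\le B/4$. The vector $\sum_S4N_SF_Sp$ lies in $V_{S^*}$ and equals $(1+\tau)\theta+e$, where
\[
\tau=\sum_S(4N_S-\lambda_S)t_S,\qquad e=-p+\sum_S(4N_S-\lambda_S)e_S .
\]
We have $\E\tau^2\le4\phi/\delta^2$ and $\E\|e\|^2\le4\phi$. Each of the events $C(S^*)\ge B$, $|\tau|>1/2$ and $\|e\|>\delta/2$ thus has probability at most $1/4$. When none occurs, $C(S^*)<B$ and $\sigma(S^*)\le\delta$. This contradicts the definition of $B(\delta)$.
\end{proof}

\begin{lemma}\label{lem:front}
For every $\delta\ge\delta_*$,
\[
Q\ge\frac{c\,r\,\delta\min(\delta,\bar\eta)B(\delta)}{L^3\eps^2}.
\]
The same bound holds with the front of any unit vector within $K\delta_*$ of $\theta$ in place of $B$.
\end{lemma}
\begin{proof}
Assume $B=B(\delta)>0$ and take $v$ from Lemma~\ref{lem:dual}. Let $U=\{\theta,v\}^\perp$, which has dimension at least $r/3$. For $u\in U$ with $\|u\|\le\rho$, define $P_u$ by
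\[
g\sim N(0,I),\qquad z=g-(u\cdot g)v,\qquad y=\sign(\theta\cdot g+\eta\zeta).
\]
The map $g\mapsto z$ has determinant one, $g=z+(u\cdot z)v$, and $\theta\cdot g=(\theta+u)\cdot z$. Since $\|u\|\|v\|\le8\rho/\delta$ is small, these are neighbors of the kind required in Lemma~\ref{lem:fano}.

Fix a policy and its seed. We give it more information, which can only increase $\He$. The label is revealed at the start. If the policy requests a feature that would bring its feature spending to $B$ or more, all of $z$ is revealed, and we call the instance \emph{opened}. Let $S$ be the set bought before this happens, or the final set if it never happens. Then $C(S)<B$ and $\sigma(S)>\delta$. Put $\varphi=1$ for an opened instance and $\varphi=C(S)/B$ otherwise, so that $\varphi\le\cost(\pi)/B$. We split the integral defining $\He$ into two parts.

\emph{Unopened transcripts.} Their contribution is at most the squared Hellinger distance for the process stopped before opening. For this process we also reveal $s=\theta\cdot g$ and $\zeta$. Their law does not depend on $u$, and we condition on them.

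Since $\theta\notin V_S$, the purchased vectors can be replaced successively by linear combinations $a_k'$ such that $e_k=\Pi_\perp a_k'$ are orthonormal. The observations are then equivalent to
\[
o_k=a_k'\cdot(z-s\theta)=e_k\cdot g-\nu_k\,(u\cdot g),\qquad\nu_k=a_k'\cdot v.
\]
Under $P_0$ each $o_k$ is standard normal given the past. Put $\omega_k=e_k\cdot u$, so that $\|\omega\|\le\rho$. Lemma~\ref{lem:dual} with $a=\sum_k\nu_ka_k'$ gives $\|\nu\|\le(8/\delta)\sqrt{C(S)/B}$.

The log-likelihood ratio $\ell$ is that of $N(0,I+\|u\|^2\nu\nu^\top-\nu\omega^\top-\omega\nu^\top)$ to $N(0,I)$ at $o$. Let $\lambda=(8/\delta)\sqrt{C(S)/B+n^{-4}}$ and $Z=[\nu/\lambda,\ \omega/\rho]$. The covariance is $I+Z\Xi Z^\top$ for a $2\times2$ matrix $\Xi$ with $\|\Xi\|\le2\lambda\rho$, and $\|Z\|^2\le2$. Since
\[
2\ell=-\log\det(I+\Xi Z^\top Z)+o^\top Z(I+\Xi Z^\top Z)^{-1}\Xi Z^\top o,
\]
we get $|\ell|\le K\lambda\rho(1+X)$ with $X=\|Z^\top o\|^2$. Applying (\ref{eq:sn}) to $\nu$ and to $\omega$, and then Cauchy--Schwarz, gives $\E_0e^{X/8}\le2n^2$.

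If $X\le100L$, then $|\ell|\le KL\lambda\rho\le1$. If $X>100L$, then $(e^{\ell/2}-1)^2\le e^{X/16}\le n^{-6}e^{X/8}$. Hence the unopened transcripts contribute at most
\[
\E_0(e^{\ell/2}-1)^2\le KL^2(\rho/\delta)^2\,\E_0\varphi+Kn^{-4}.
\]

\emph{Opened transcripts.} Let $O_y$ be the set of $z$ that are opened when the revealed label is $y$. The contribution is at most twice
\[
\sum_y\int_{O_y}p_u(y|z)\big(\sqrt{p_u(z)}-\sqrt{p_0(z)}\big)^2dz
+\sum_y\int_{O_y}p_0(z)\big(\sqrt{p_u(y|z)}-\sqrt{p_0(y|z)}\big)^2dz .
\]
We have $\log(p_0(z)/p_u(z))=(u\cdot z)(v\cdot z)+\|v\|^2(u\cdot z)^2/2$. This is at most $KL\rho/\delta$ in absolute value outside a set of probability $n^{-4}$ under either law. So the first sum is at most $KL^2(\rho/\delta)^2\E_u\varphi+Kn^{-4}$.

In the second sum, $|u\cdot z|\le t:=3\sqrt L\rho$ except with probability $n^{-4}$. Then (\ref{eq:g2}) bounds the squared difference by
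\[
K\min(1,L\rho/\eta)\Pr\big(|\theta\cdot z+\eta\zeta|\le t\mid z\big)+n^{-4}.
\]
For $\eta=0$ this holds directly, with the minimum equal to one. Now run the policy on $z\sim N(0,I)$ with the fixed answer $y$. The event $O_y$ is determined by the observed values $x_S$. Given them, $\theta\cdot z+\eta\zeta$ is normal with standard deviation greater than $\delta$. By (\ref{eq:g1}),
\[
\Pr\big(|\theta\cdot z+\eta\zeta|\le t\mid x_S\big)\le K(L\rho/\delta)\,p_0(y|x_S)+n^{-4}.
\]
Integrating $p_0(y|x_S)$ over $O_y$ and summing over $y$ gives the $P_0$-probability of opening. The second sum is thus at most $KL^2\min(1,\rho/\eta)(\rho/\delta)\E_0\varphi+Kn^{-4}$.

Altogether $\He\le\kappa_0(\E_0\varphi+\E_u\varphi)+Kn^{-4}$, where
\[
\kappa_0=\frac{KL^2\rho^2}{\delta\min(\delta,\max(\eta,\rho))}\le\frac14
\]
for large $K_3$. By (\ref{eq:swap}), $\He\le6\kappa_0\E_u\varphi+Kn^{-4}$. Lemma~\ref{lem:fano} with $\kappa=6\kappa_0/B$ gives the bound. If the construction is centered at a unit vector within $K\delta_*$ of $\theta$, its models are still neighbors, which proves the last claim.
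\end{proof}

\subsubsection{Labels and the spanning set}

Let $C^{(k)}=C_{j_{r-k+1}}$ be the $k$-th largest price in $J$. Then
\begin{equation}\label{eq:harm}
C(J)\le KL\max_kkC^{(k)},\qquad rM=\sum_kkC^{(k)}\le KL\max_kk^2C^{(k)} .
\end{equation}
Let $W_k$ be the $k$-dimensional orthogonal complement of $a_{j_1},\dots,a_{j_{r-k}}$. By the choice of $J$, every feature that is not orthogonal to $W_k$ costs at least $C^{(k)}$. We may ignore those $k$ with $C^{(k)}=0$.

For $u\in U$, let $\beta_S$ be the length of the projection of $u$ onto $\Pi_U(V_S+\R\theta)$. Thus $|u\cdot f|\le\beta_S\|\Pi_Uf\|$ for $f\in V_S+\R\theta$, and in particular $\|\Pi_Su\|\le\beta_S$. If $U\subseteq W_k$ has dimension $m$, then at least half of all directions $u\in U$ satisfy
\begin{equation}\label{eq:random}
\beta_S^2\le KL\|u\|^2\frac{C(S)}{mC^{(k)}}\qquad\text{for all }S\text{ with }V_S\not\perp U .
\end{equation}
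Indeed, suppose $S$ has $j\ge1$ features not orthogonal to $U$. Then $j\le C(S)/C^{(k)}$, and $\Pi_U(V_S+\R\theta)$ is one of at most $d^j$ spaces of dimension at most $2j$. A random unit vector has squared projection above $KLj/m$ on one such space with probability at most $n^{-2j}$. A union bound gives (\ref{eq:random}).

\begin{lemma}\label{lem:base}
We have $Q\ge crC_0$ and $Q\ge crC(J)/L^3$.
\end{lemma}
\begin{proof}
Keep $\Sigma$ and $\eta$ fixed. For large $K_2$ there are $4^{r-1}$ classifiers $\theta+u$, with $u\perp\theta$ and $\|u\|\le\rho$, no two of which share an accurate output. Given all features and its seed, a learner buying at most $N$ labels has at most $2^N$ possible outputs. So $2^N\ge\frac34\cdot4^{r-1}$, which proves the first claim.

Take $U=W_k$ and a vector $u$ of length $4\delta_*$ satisfying (\ref{eq:random}). Any $S$ with $\dist(u,V_S)\le2\delta_*$ has $\beta_S\ge\|u\|/2$, and hence $C(S)\ge ckC^{(k)}/L$. Let $\theta_\pm=(\theta\pm u)/\|\theta\pm u\|$. If two sets approximate $\theta_+$ and $\theta_-$ within $\delta_*$, their union approximates $u$ within $2\delta_*$. So the front of one of $\theta_\pm$ is at least $ckC^{(k)}/L$ at $\delta_*$. Lemma~\ref{lem:front} gives $Q\ge crkC^{(k)}/L^2$, and (\ref{eq:harm}) finishes the proof.
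\end{proof}

\begin{lemma}\label{lem:noise}
If $\eta\ge2\delta_*$, then $Q\ge cr\eta^2(C_0+M)/(L^5\eps^2)$.
\end{lemma}
\begin{proof}
Let $\|\Pi_U\theta\|\le\eta/2$. For $u\in U$ with $\|u\|\le\rho$, define $P_u$ by $z\sim N(0,I)$ and
\[
y=\sign((\theta+u)\cdot z+\eta_u\zeta),\qquad\eta_u^2=\eta^2-2\theta\cdot u-\|u\|^2 .
\]
After normalization this is a neighbor. We have $p_u(y|x_S)=\Phi(ym_u)$, where
\[
m_u=(\theta+u)\cdot\Pi_Sz/s_u,\qquad s_u^2=1+\eta^2-\|\Pi_S(\theta+u)\|^2 .
\]
If $V_S\perp U$, then $m_u=m_0$. In general $s_0^2=\sigma(S)^2+\eta^2$, and writing $\Pi_S\theta=\theta-(I-\Pi_S)\theta$ shows that $|u\cdot\Pi_S\theta|\le\beta_S(\eta/2+\sigma(S))$. Hence $|s_u^2-s_0^2|\le4\beta_Ss_0$, and
\[
|m_u-m_0|\le K\big(|u\cdot\Pi_Sz|+\beta_S|m_0|\big)/\eta .
\]
Fix a policy, and let $S$ be its final set. Let $\chi$ indicate that the label is bought and $V_S\not\perp U$. Then
\[
\He(P_u^\pi,P_0^\pi)=\sum_y\E\Big[\chi\big(\sqrt{\Phi(ym_u)}-\sqrt{\Phi(ym_0)}\big)^2\Big],
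\]
where in each term the policy runs on $z\sim N(0,I)$ with the fixed answer $y$. By (\ref{eq:sn}), $(u\cdot\Pi_Sz)^2\le KL(\beta_S^2+\rho^2n^{-4})$ except with probability $n^{-4}$. Assume this bound holds.

If $|m_0|>6\sqrt L$, then $m_u$ has the same sign and $|m_u|>3\sqrt L$, so the squared difference is at most $n^{-4}$. Otherwise $|m_u-m_0|\le K\sqrt L(\beta_S+\rho n^{-2})/\eta\le L^{-1/2}$. Then (\ref{eq:g1}) and (\ref{eq:g2}) bound it by $KL(m_u-m_0)^2\Phi(ym_0)+Kn^{-4}$. Therefore
\[
\He(P_u^\pi,P_0^\pi)\le KL^2\eta^{-2}\,\E_0[\chi\beta_S^2]+Kn^{-4}.
\]
Since $KL^2\rho^2/\eta^2\le1/4$, inequality (\ref{eq:swap}) with $\varphi=\chi\beta_S^2/\rho^2$ lets us replace $\E_0$ by $\E_u$.

If $C_0>0$, take $U=\theta^\perp$ and use $\chi\beta_S^2\le\rho^2\cost(\pi)/C_0$. Lemma~\ref{lem:fano} gives $Q\ge cr\eta^2C_0/(L^3\eps^2)$.

For $k\ge2$, take $U=W_k\cap\theta^\perp$, of dimension at least $k/2$, and keep the $u$ that satisfy (\ref{eq:random}). Lemma~\ref{lem:fano} gives
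\[
Q\ge ck^2C^{(k)}\eta^2/(L^4\eps^2).
\]
For $k=1$ the same argument works with $U=W_1$, unless $\|\Pi_{W_1}\theta\|>\eta/2$. In that case every set with residual at most $\eta/2$ contains a feature not orthogonal to $W_1$. So $B(\eta/2)\ge C^{(1)}$, and Lemma~\ref{lem:front} gives the same bound. Now apply (\ref{eq:harm}).
\end{proof}

To finish, we bound each term of $\Lambda$. Lemma~\ref{lem:base} bounds $rC(J)$. Lemma~\ref{lem:noise} bounds $r\bar\eta^2(C_0+M)/\eps^2$ when $\eta\ge2\delta_*$. For smaller $\eta$, this term is at most $KL^4r(C_0+C(J))\le KL^7Q$. Splitting the integral into dyadic intervals gives
\[
A(\bar\eta)\le\delta_*^2C(J)+KL\sup_{\delta\ge\delta_*}\delta\min(\delta,\bar\eta)B(\delta).
\]
So $rA(\bar\eta)/\eps^2\le KL^7Q$ by Lemmas~\ref{lem:front} and~\ref{lem:base}. This proves Theorem~\ref{thm:lower}.\qed

\section{Consequences and Examples}

\subsection{Training cost and prediction cost}

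For a noiseless Gaussian model, let $\mathrm{Pred}$ be the infimum of the expected feature cost of adaptive policies that know the model and predict the label of one instance with error probability at most $\eps$.

\begin{cor}\label{cor:pred}
In the setting of Theorem~\ref{thm:lower} with $\eta=0$, the following three quantities agree up to powers of $\log n$:
\[
\Lambda,\qquad\frac r\eps\int_0^1B(\delta)\,d\delta+r\big(C_0+C(J)\big),\qquad
\frac r\eps\,\mathrm{Pred}+r\big(C_0+C(J)\big).
\]
\end{cor}
\begin{proof}
The first two agree because $M\le C(J)$ and $A(\eps)\le\eps\int_0^1B\le A(\eps)+\eps^2C(J)$.

To predict, take $\delta=1/2,1/4,\dots$ and buy a cheapest set with residual at most $\delta$. Output the sign of the projected score as soon as its magnitude exceeds $3\sqrt L\delta$ or $\delta\le\eps$. The error is at most $\eps$. Level $\delta$ is reached with probability at most $K\sqrt L\delta$, so $\mathrm{Pred}\le K\sqrt L\int_0^1B$.

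Conversely, let a policy with error at most $\eps$ stop at the set $S$, and put $t=\delta/\sqrt L$. Given its transcript, the score is normal with some mean $m$ and standard deviation $\sigma(S)$. If $\sigma(S)>\delta$, the conditional error is at least $\Phi(-|m|/\sigma(S))$. By (\ref{eq:g1}), the conditional probability of $|\theta\cdot z|\le t$ is at most $K$ times this error plus $n^{-4}$. Hence
\[
ct\le\Pr(|\theta\cdot z|\le t)\le\Pr(\sigma(S)\le\delta)+K\eps .
\]
For $K\sqrt L\eps\le\delta\le1$ this gives $\mathrm{Pred}\ge c\delta B(\delta)/\sqrt L$. Smaller $\delta$ contribute at most $K\sqrt L\eps C(J)$ to the integral.
\end{proof}

\subsection{When active acquisition helps}

Take independent standard Gaussian features, unit prices and noiseless labels, with $\eps$ as in Theorem~\ref{thm:lower}. No entry can be recovered from the others.

If all $|w_j|$ are equal, the area is of order $d$ and $\Lambda$ is of order $d^2/\eps$. No adaptive strategy then improves on buying $d/\eps$ complete labeled rows by more than logarithmic factors, in the sense of Theorem~\ref{thm:lower}.

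If $|w_j|$ is proportional to $j^{-3/2}$, then $B(\delta)\le\min(d,K/\delta)$. The area is $O(\log d)$ and $\Lambda=\widetilde\Theta(d/\eps+d^2)$. A learner that succeeds on all neighbors must still touch $\widetilde\Omega(d/\eps)$ instances, as Theorem~\ref{thm:lower} shows when only the first feature has a positive price. At $\eps=1/d$, such a learner pays $\widetilde\Omega(d^3)$ if it buys whole rows, while Algorithm~\ref{alg} pays $\tO(d^2)$.

Heavy noise removes this gain. With $\eta=1$ and unit prices, $M=(r+1)/2$, so $\Lambda$ is of order $r^2/\eps^2$ for every classifier and every covariance of rank $r$.

\section{Conclusion}

We determined, up to logarithmic factors, the local minimax cost of training a linear classifier on Gaussian data when features and labels have arbitrary prices. The upper bound holds for all centered log-concave distributions. The algorithm uses the whole Pareto front between price and residual uncertainty, buying its cheap sets often and its expensive sets rarely.

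Three restrictions remain. The lower bound perturbs the covariance, so it does not apply when the covariance is known exactly. For $r<d$, the price of the initial $O(r)$ complete rows is not matched by our local bound. Finally, the lower bound allows free columns but not an arbitrary pattern of entries observed in advance.

\end{document}
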